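# Re-Using Nulls in the Chase of Edge Rules: The Pentagon Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the chase that invents a labeled null only when no existing term can replace it without making a given Boolean conjunctive query entailed. Our setting is that of *edge rules*, a class of tuple-generating dependencies over unary and binary predicates that covers the description logic ELHI. If neither the rule bodies nor the core of the query contain a chordless cycle of length five or more, every run stops, after polynomially many steps in the database. For every other query over such predicates, some edge rules with one-variable bodies admit an infinite fair run. Termination is undecidable for a fixed set of seven unary inclusion dependencies, with the database and the query as input, even if the query has no cycle longer than five. Finally, limiting how often a term may be re-used restores termination for all edge rules and all queries.

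## 1 Introduction

In ontological query answering, a query $Q$ is posed to a database $D$ together with a set $\Sigma$ of tuple-generating dependencies (TGDs). The chase completes $D$ to a universal model by inventing labeled nulls. It often invents infinitely many, and query answering is undecidable in general [Beeri and Vardi, 1981].

For several classes of TGDs, a query that is not entailed nevertheless has a finite countermodel. These include inclusion dependencies [Rosati, 2011], guarded TGDs [Bárány et al., 2014] and sticky TGDs [Gogacz and Marcinkowski, 2017]. Bounded treewidth of the chase does not suffice [Ostropolski-Nalewaja and Thomazo, 2026].

In proposing the triangularly-guarded class, Asuncion and Zhang [2018a; 2018b] explain finite countermodels by *re-use*: a late null is interchangeable with an early one, so it need not be invented. Their interchangeability is a property of the finished chase. An actual re-use changes the instance, and may obstruct later re-uses. We therefore ask:

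*If the chase re-uses an old term whenever that is safe, does it stop?*

**Example 1.** The opening example of [Asuncion and Zhang, 2018a] has the rules

$$\mathsf t(X,Y)\to\exists Z\,\mathsf t(Y,Z)\wedge\mathsf u(Y,Z),\qquad \mathsf t(X,Y)\wedge\mathsf u(Y,Z)\to\mathsf t(Y,Z)\wedge\mathsf u(X,Y).$$

Let $D=\{\mathsf t(a,b),\mathsf u(a,b)\}$ and $Q=\exists X\,\mathsf t(X,X)$. The ordinary chase is infinite. The first rule asks for a successor of $b$. Choosing $b$ makes $Q$ true, whereas choosing $a$ gives a finite countermodel at once.

The closest earlier work is on tableau calculi that try old terms as existential witnesses, or identify new terms with old ones [Boolos, 1984; Bry and Torge, 1998; Motik and Horrocks, 2008; Schmidt and Tishkovsky, 2014]. These calculi keep a fresh witness available on another branch, and their completeness arguments concern the whole search tree. Our question concerns the branch that always prefers re-use. It also differs from the usual chase termination problems, which involve no query and are decidable for single-head linear TGDs [Calautti et al., 2015; Leclère et al., 2019]. To our knowledge, it has not been studied for TGDs and conjunctive queries.

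We answer it for edge rules (Definition 2), and the answer is governed by pentagons. When the rule bodies have no chordless cycle of length five or more, termination is guaranteed exactly for the queries whose core has none (Theorems 1 and 2). With pentagons in the query, seven inclusion dependencies can force every run to simulate a Turing machine, although a finite countermodel exists (Theorem 3). Capping the re-use of each term makes every run finite again (Theorem 4). No theorem of [Asuncion and Zhang, 2018a; 2018b] is used.

Section 2 fixes notation. Section 3 defines the null-reusing chase and edge rules. Section 4 proves the results and closes with some remarks.

## 2 Preliminaries

### 2.1 Basic notions and notations

Schemas are finite, and all predicates are unary or binary. An *instance* is a set of atoms over constants and labeled nulls. A *database* $D$ is a finite instance without nulls. We write $\|D\|$ for its number of atoms plus its number of constants.

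The *graph* $G(S)$ of a set $S$ of atoms has the terms of $S$ as vertices, and joins two distinct terms if they occur in a common atom. A *long hole* of $S$ is a chordless cycle of $G(S)$ of length at least five.

We use the sunflower lemma [Erdős and Rado, 1960]: among more than $s!\,(p-1)^s$ distinct sets of size $s$, there are $p$ whose pairwise intersections all equal one set $K$. Removing $K$ from these sets leaves their pairwise disjoint *petals*.

### 2.2 TGDs, BCQs and chase

A TGD is a constant-free sentence $\Phi\to\exists\mathbf Z\,\Psi$, where the *body* $\Phi$ and the *head* $\Psi$ are conjunctions of atoms and the body variables are universally quantified. It is *full* if $\mathbf Z$ is empty, and *existential* otherwise. All rule sets are finite, and each existential rule has one existential variable. We identify conjunctions with sets of atoms.

A Boolean conjunctive query (BCQ) is an existentially closed, constant-free conjunction of atoms. Its *core* is a smallest equivalent subquery. Every endomorphism of a core is an automorphism.

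A *trigger* in an instance $I$ is a rule with a homomorphism from its body to $I$. It is *active* if the homomorphism does not extend to the head. An *ordinary chase step* adds the head of an active trigger, with a fresh null for the existential variable. A sequence of steps is *fair* if no trigger stays active forever. Ordinary steps do not change the set of entailed BCQs. A fair sequence of them yields a model that satisfies exactly those BCQs [Deutsch et al., 2008].

## 3 The Null-Reusing Chase

### 3.1 Safe instances and runs

Fix $\Sigma$ and $Q$. An instance is *safe* if it is contained in a model of $\Sigma$ that does not satisfy $Q$.

**Definition 1 (*Null-reusing chase*).** A *step* on a safe instance $I$ selects an active trigger and adds its head. If the rule is existential, the value of its existential variable, called the *witness*, is chosen as follows.

1. If some term of $I$ makes the result safe, any such term is chosen.
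2. Otherwise a fresh null is *invented*.

A *run* is a finite or infinite sequence of steps from a safe database. It is *complete* if it is finite and leaves no active trigger.

Every step preserves safety, so a complete run ends in a finite countermodel. Runs need not be fair.

The definition also describes a search that has no safety test. Suppose a depth-first search selects triggers fairly, tries all old terms before a fresh one, and backtracks when $Q$ becomes true. Below an unsafe instance every branch closes, so by König's lemma the search returns. Below a safe instance some branch stays open. The branch on which the search settles is therefore a run.

**Example 2 (*Unbounded nulls*).** Let $Q=\exists XY\,\mathsf s(Y,X)\wedge\mathsf{le}(X,Y)$, and take the rules

$$\mathsf n(Y)\to\exists Z\,\mathsf s(Y,Z)\wedge\mathsf n(Z)\wedge\mathsf{le}(Z,Z),\qquad \mathsf{le}(X,Y)\to\exists Z\,\mathsf p(X,Z)\wedge\mathsf{le}(Z,Y).$$

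The natural numbers form a countermodel, with $\mathsf n$ true everywhere, $\mathsf s$ the successor, $\mathsf{le}$ the order, and $\mathsf p$ the predecessor together with $\mathsf p(0,0)$. Suppose the current instance is its restriction to $\{0,\dots,t\}$. No old term is a safe successor of $t$, so $t+1$ is invented. The second rule can then re-use $t,t-1,\dots,0$ in turn, which gives the restriction to $\{0,\dots,t+1\}$. This run is fair and infinite.

### 3.2 Edge rules

In Example 2, an existential rule shares two variables between body and head, and a two-variable query already prevents termination. We therefore turn to rules that share only one.

**Definition 2 (*Edge rules*).** An *edge rule* is either

- a full TGD whose head variables all occur in one body atom, or
- a TGD $\Phi\to\exists Z\,\Psi(X,Z)$ whose head has no variables besides $Z$ and one body variable $X$.

Normalized ELHI ontologies translate into edge rules with acyclic bodies. So does Example 1, after splitting the head of its second rule. Edge rules are frontier-guarded, so safety of a finite instance is decidable [Baget et al., 2011].

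We write $d$ for the number of existential rules of $\Sigma$. We assume $d\ge1$, since otherwise no null is invented.

## 4 Main Results and Concluding Remarks

We first give a condition under which one witness can stand in for another. Redirecting an edge to a distant element of the same type is a known device in finite model constructions [Gogacz and Marcinkowski, 2013; Gogacz et al., 2018]. In our version, distance is measured after deleting a set $K$ of terms, and need only match the longest *chordless* cycle.

**Definition 3 (*Types and profiles*).** Let $\mathcal P$ consist of all subsets of $Q$, all subsets of rule bodies, and all singletons $\{r(X)\}$ and $\{r(X,X)\}$. Let $M$ be an instance and $K$ a finite set of its terms.

The *$K$-type* of a term $v$ is the set of pairs $(P,g)$ such that $P\in\mathcal P$, $g$ is a partial map from the variables of $P$ to $K\cup\{*\}$, and $g$ extends to a homomorphism $P\to M$ when $*$ is read as $v$.

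The *$K$-profile* of a pair $(u,v)$ of distinct terms consists of their two $K$-types and the sets $\{r: r(u,v)\in M\}$ and $\{r: r(v,u)\in M\}$.

For a fixed schema, $\Sigma$ and $Q$, the number of $K$-profiles is bounded in terms of $|K|$.

**Lemma 1 (*Interchangeable witnesses*).** *Let $\Sigma$ be a set of edge rules, and let $\ell\ge2$ be such that $Q$ and the rule bodies have no chordless cycle longer than $\ell$. Let $M$ be a model of $\Sigma$ with $M\not\models Q$. Suppose that $(u,v)$ and $(u',v')$ have the same $K$-profile, and that $u'$ and $v$ lie outside $K$, at distance at least $\ell$ in $G(M)-K$. Then*

$$M'=M\cup\{r(u',v): r(u,v)\in M\}\cup\{r(v,u'): r(v,u)\in M\}$$

*is a model of $\Sigma$, and $M'\not\models Q$.*

*Proof.* Let $B$ be $Q$ or a rule body, and let $h:B\to M'$ be a homomorphism. Call a variable *anchored* if $h$ sends it into $K$, and *loose* otherwise. For adjacent loose variables $X,Y$, put $\omega(X,Y)=1$ if $(hX,hY)=(u',v)$, put $\omega(X,Y)=-1$ if $(hX,hY)=(v,u')$, and put $\omega(X,Y)=0$ otherwise.

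We claim that $\omega$ sums to zero around every cycle of loose variables. A chord splits a cycle into two shorter cycles whose sums add up, so it suffices to consider a chordless cycle. Its length is at most $\ell$. If its sum is nonzero, then two cyclically consecutive nonzero edges have the same sign, where the two may coincide. The stretch between them has at most $\ell-1$ edges, all of weight zero. Its image connects $v$ and $u'$ in $G(M)-K$, contrary to the distance assumption.

Hence the loose variables have integer *levels* $\lambda$ with $\lambda(Y)-\lambda(X)=\omega(X,Y)$ on every edge. An atom that joins two levels is sent to an atom between $u'$ and $v$, with the lower variable sent to $u'$. All other atoms are sent into $M$.

Let $B_{>k}$ be the set of atoms all of whose loose variables have level greater than $k$. We show by downward induction on $k$:

> (↑) There is a homomorphism $B_{>k}\to M$ that agrees with $h$ on anchored variables and sends to $v'$ every variable of level $k+1$ in $h^{-1}(v)$.

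For large $k$, take $h$. Given the map for $k+1$, extend it by $h$ on level $k+1$. Atoms joining levels $k+1$ and $k+2$ land on the pair $(u',v')$, so this is a homomorphism $B_{>k}\to M$. It sends the variables in question to $v$, and the anchored variables into $K$. Since $v$ and $v'$ have the same $K$-type, (↑) follows.

Symmetrically, the atoms whose loose variables all have level less than $k$ have a homomorphism to $M$ that agrees with $h$ on anchored variables and sends to $u$ every variable of level $k-1$ in $h^{-1}(u')$.

Combine these two maps with $h$ on level $k$. Atoms joining levels $k-1$ and $k$ land on $(u,v)$. Atoms joining levels $k$ and $k+1$ land on $(u',v')$. We obtain a homomorphism $h_k:B\to M$ that agrees with $h$ on anchored variables and on level $k$.

For $B=Q$ this is impossible, so $M'\not\models Q$.

Now let $B$ be a rule body. If the loose variables that it shares with the head all lie on one level $k$, then $h_k$ agrees with $h$ on all shared variables, and the trigger is already satisfied in $M$. Otherwise the rule is full, and its two head variables are adjacent, lie on levels $k$ and $k+1$, and are sent to $(u',v)$. Then $h_k$ shows that the head holds in $M$ at $(u',v')$. It holds in $M'$ at $(u',v)$, by the definition of $M'$ and because $v,v'$ have the same type. □

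The next construction is used in Theorems 1 and 4. Take a finite run with edge rules, from a database $D$ with $c$ constants to an instance $I$. Let $v_1,\dots,v_n$ be the invented nulls, in order, and let $u_t$ be the value of $X$ in the step that invents $v_t$. Extend $I$ by a fair ordinary chase to a model $M$. Since $I$ is safe, $M\not\models Q$.

Let $H$ be the graph on the terms of $M$ that has the edges of $G(D)$ and one *arc* for each existential step, in the run or its extension. The arc leads from the value of $X$ to the witness. Distances ignore directions. Full edge rules create no new adjacencies, so $G(M)\subseteq H$. An existential rule fires at most once for each value of $X$, so every term has at most $d$ outgoing arcs.

Let $\ell$ be as in Lemma 1. Applying the lemma to $(u_i,v_i)$ and $(u_j,v_j)$ gives:

> (∗) Suppose that $i<j$, that $(u_i,v_i)$ and $(u_j,v_j)$ have the same $K$-profile, and that $u_j,v_i\notin K$ are at distance at least $\ell$ in $H-K$. Then $v_i$ was a safe witness in the step that invented $v_j$.

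Indeed, if that step added $\Psi(u_j,v_j)$, then $M'$ contains both $I$ and $\Psi(u_j,v_i)$.

**Theorem 1 (*Bounded nulls*).** *Let $\Sigma$ be a set of edge rules and $Q$ a BCQ. Suppose that neither the rule bodies nor the core of $Q$ have a long hole. Then there is a polynomial $f$ such that every run from a safe database $D$ has at most $f(\|D\|)$ steps.*

*Proof.* Replacing $Q$ by its core does not affect safety, so (∗) holds with $\ell=4$. Let $s=8d(d+1)+3$, let $\tau$ bound the number of $K$-profiles for $|K|\le s$, and put

$$p=c+(d+1)s+(2ds+1)\tau+1.$$

We show that every finite run has $n\le\max(\|D\|,\,2\,s!\,p^s)$. This suffices, because each step adds a new atom over at most $n+c$ terms. Suppose that $n$ is larger.

An edge of $H$ that meets a term of $I$ comes from $D$ or is an arc leaving a term of $I$. There are at most $|D|+d(n+c)\le2dn$ such edges, so the degrees of the terms of $I$ sum to at most $4dn$. A term equals $u_t$ for at most $d$ indices, and $v_t$ for at most one. Therefore

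$$\sum_{t=1}^n(\deg u_t+\deg v_t)\le4d(d+1)n.$$

At least $n/2$ indices thus have $\deg u_t+\deg v_t\le8d(d+1)$. For these, the set $S_t$ consisting of $u_t$, $v_t$ and their neighbors has fewer than $s$ elements. Pad each $S_t$ to size $s$ with private dummy elements, apply the sunflower lemma, and remove the dummies. This gives $p$ indices whose sets $S_t$ meet pairwise in one set $K$, with $|K|<s$.

Discard the indices with $u_t\in K$ or $v_t\in K$, of which there are at most $(d+1)s$. Discard also the at most $c$ indices whose petal contains a constant. More than $(2ds+1)\tau$ indices remain.

Every edge between two remaining petals is an arc, and at most $ds$ arcs leave a petal. A finite digraph of out-degree at most $ds$ is $(2ds+1)$-colorable. So there are remaining indices $i<j$ with the same $K$-profile and with no edge between their petals.

On a path from $u_j$ to $v_i$ in $H-K$, the first two vertices lie in petal $j$ and the last two lie in petal $i$. These petals are disjoint and non-adjacent, so the path has at least four edges. By (∗), $v_i$ was a safe witness when $v_j$ was invented. This contradicts Definition 1. □

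The proof breaks down for paths with four edges, since two petals can have a common neighbor. The next theorem shows that every query whose core has a long hole can exploit this.

**Theorem 2 (*Dichotomy*).** *For a BCQ $Q$ over unary and binary predicates, the following are equivalent.*

1. *The core of $Q$ has no long hole.*
2. *For every set of edge rules whose bodies have no long hole, every run is finite.*
3. *For every set of edge rules with one-variable bodies, every fair run is finite.*

*The rules and databases may use predicates that do not occur in $Q$.*

*Proof.* Theorem 1 gives (1)⇒(2), and (2)⇒(3) is immediate. For the remaining implication, let $Q$ be a core with a chordless cycle $X_0,\dots,X_{\ell-1}$, where $\ell\ge5$. We construct an infinite fair run.

**Codes and pairs.** Enumerate $\mathbb N^3$ by nondecreasing maximum, starting with index $0$. If $(x_0,x_1,x_2)$ has index $t$, put $\mathrm{code}_r(t)=3x_r+r$ for $r=0,1,2$. Likewise enumerate the ordered pairs of distinct natural numbers that are congruent modulo 3, as $(\mathrm{left}(t),\mathrm{right}(t))$.

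Code entries grow as $O(t^{1/3})$ and pair entries as $O(t^{1/2})$. The pairs with entries at most $y$ have index $O(y^2)$. So there is $t_0$ such that, for all $t\ge t_0$:

- (a) all entries of the codes of $0,\dots,t+1$ and of the pairs of $0,\dots,t$ are at most $t$;
- (b) every pair whose entries occur in the codes of $0,\dots,t+1$ has index at most $t$.

**A gadget.** The gadget is a graph with layers $0,\dots,\ell-1$, each a copy of $\mathbb N$. Its edges are given by finitely many *slots*. A slot joins each element $t$ of one layer to one element of a neighboring layer:

| From layer | To layer | $t$ is joined to |
|---|---|---|
| $\ell-1$ | $0$ | $t+1$ (the *growth slot*) |
| $0$ | $1$ | $\mathrm{code}_r(t)$, one slot for each $r$ |
| $2$ | $1$ | $\mathrm{left}(t)$ |
| $2$ | $3$ | $\mathrm{right}(t)$ |
| $i$, for $3\le i\le\ell-3$ | $i+1$ | $t$ |
| $\ell-1$ | $\ell-2$ | $\mathrm{code}_r(t+1)$, one slot for each $r$ |

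Call a cycle *transversal* if it visits each layer once, in order. The gadget has no such cycle. If one used the growth edge from $t$ to $t+1$, its elements in layers 1 and 3 would be distinct, congruent modulo 3, and both entries of the code of $t+1$.

On the other hand, let $t\ge t_0$, restrict every layer to $\{0,\dots,t\}$, and join $t$ in layer $\ell-1$ to any $i\le t$ in layer 0. The codes of $i$ and $t+1$ differ in some coordinate. By (a) and (b), this creates a transversal cycle.

**Combining gadgets.** A gadget forces only its layer 0 to grow. We overlay finitely many gadgets so that every layer is layer 0 of one of them.

Let $\Gamma$ be the vector space over $\mathbb F_2$ with basis $e_{k,j}$, for $k,j\in\mathbb Z_\ell$. For each $(j,\gamma)\in\mathbb Z_\ell\times\Gamma$, take a separate copy of $\mathbb N$, called a *class* of *sort* $X_j$. For each $(k,\gamma)\in\mathbb Z_\ell\times\Gamma$, install a gadget of *kind* $k$ whose layer $i$ is the class $(k+i,\ \gamma+e_{k,k+i})$. Every class is layer 0 of exactly one gadget, and distinct gadgets of one kind share no class.

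The overlay has no cycle with sorts $X_0,\dots,X_{\ell-1}$ in order. Suppose it had one, and let its edge from sort $X_j$ to sort $X_{j+1}$ have kind $k_j$. This edge changes the vector of the class by $e_{k_j,j}+e_{k_j,j+1}$. The changes sum to zero, and $e_{k_j,j+1}$ cancels only if $k_{j+1}=k_j$. So all edges have one kind, and the cycle is transversal in a single gadget, which is impossible.

For each variable $Y$ of $Q$ off the chosen cycle, add a class of sort $Y$ consisting of one constant. Add a slot from every infinite class to this constant.

**Rules and a countermodel.** Introduce a new unary predicate for each class and a new binary predicate for each slot. For a slot $S$ from a class $C$ of sort $Y$ to a class $C'$ of sort $Y'$, take the rule

$$C(X)\to\exists Z\;S(X,Z)\wedge C'(Z)\wedge Q_{Y,Y'}(X,Z).$$

Here $Q_{Y,Y'}$ consists of the atoms of $Q$ that use only $Y$ and $Y'$, renamed to $X$ and $Z$. For distinct classes $C,C'$, add a *clash rule* with body $C(X)\wedge C'(X)$, whose head is $Q$ with every variable replaced by $X$.

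Let $J$ consist of the class atoms, the heads of the slot rules instantiated along all slot edges, and the atoms of $Q$ that use only off-cycle variables, placed on the corresponding constants. Then $J$ is a model of the rules.

To see that $J\not\models Q$, we use a standard argument about cores, as in [Grohe, 2007]. The map $\pi$ that sends each term to its sort is a homomorphism from $J$, restricted to the predicates of $Q$, to $Q$. If $h:Q\to J$ is a homomorphism, then $\pi h$ is an automorphism, and $h(\pi h)^{-1}$ sends each variable to a term of its own sort. This gives a cycle of the excluded form. Hence every subset of $J$ is safe.

**The run.** Let $J_t$ be $J$ with every infinite class restricted to $\{0,\dots,t\}$. Take $D=J_{t_0}$, reading its terms as constants. By (a), for $t\ge t_0$ the only active triggers in $J_t$ are those of the growth slots at the elements $t$.

Treat these one after another. An old witness from a wrong class is unsafe by a clash rule. An old witness from the right class closes a transversal cycle. Since the chosen cycle of $Q$ is chordless, this extends to a match of $Q$ that sends the off-cycle variables to their constants. So each growth trigger invents a null, which we identify with the element $t+1$ of its class.

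By (a), all other slots at the new elements, apart from growth slots, can now be served as in $J$ by existing terms. These choices are safe and lead to $J_{t+1}$. Repeating this gives an infinite fair run. □

That run depends on poor choices among the safe witnesses. We next show that, in general, no policy for choosing triggers and witnesses avoids the problem. Consider the seven binary predicates

$$\mathsf{row},\ \mathsf{col},\ \mathsf{top},\ \mathsf{up},\ \mathsf{inc},\ \mathsf{lab},\ \mathsf{next},$$

which we call *pointers*. Let $\Sigma_0$ consist of the rule $\mathsf{next}(X,Y)\to\exists Z\,\mathsf{row}(Y,Z)$ and the six rules $r(X,Y)\to\exists Z\,r'(X,Z)$, where $r'$ immediately follows $r$ in this list. These are unary inclusion dependencies, so every safe database has a finite countermodel [Rosati, 2011].

**Theorem 3 (*Undecidability*).** *From a Turing machine $T$ one can compute a BCQ $Q$, with no cycle longer than five in $G(Q)$, and a database $D$ that is safe for $\Sigma_0$ and $Q$, such that:*

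- *if $T$ halts on the blank tape, every run from $D$ is finite;*
- *otherwise, no run from $D$ is complete.*

*Hence, given $D$ and $Q$, it is undecidable whether all runs with $\Sigma_0$ are finite, and whether some run is complete.*

*Proof.* We may assume that $T$ is deterministic, starts at position 0 in a non-halting state, and never visits a positive position. Let $\kappa_y(i)$ be the symbol at position $i$ at time $y$, together with the state if the head is there. It is blank unless $-y\le i\le0$. Let $\kappa_{-1}$ be blank everywhere.

**The intended instance.** The instance $J$ has three sorts of terms:

- *cells* $w_{x,y}$, for $0\le x\le y$, ordered first by $y$ and then by $x$;
- *numerals* $h_0,h_1,\dots$;
- *labels*, which are the finitely many triples $a$ of possible values of $\kappa$, each with an atom $\mathsf{is}_a(a)$.

A cell is *inner* if $x<y$ and *last* if $x=y$. The pointers of $w_{x,y}$ have the following targets, where $i=x-y$:

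| Pointer | Target |
|---|---|
| $\mathsf{row},\ \mathsf{col},\ \mathsf{top},\ \mathsf{inc}$ | $h_y,\ h_x,\ h_{y+1},\ h_{x+1}$, respectively |
| $\mathsf{up}$ | $w_{x,y-1}$ if the cell is inner, the cell itself if it is last |
| $\mathsf{lab}$ | $(\kappa_{y-1}(i),\ \kappa_{y-1}(i+1),\ \kappa_y(i))$ |
| $\mathsf{next}$ | the following cell |

For $y\ge1$, the label is determined by $\kappa_{y-1}(i-1)$, $\kappa_{y-1}(i)$ and $\kappa_{y-1}(i+1)$. The first two values appear in the label of the preceding cell if that cell is inner, and are blank if it is last. The third appears in the label of the $\mathsf{up}$-cell if $w_{x,y}$ is inner, and is blank if it is last. We call this the *label law*.

A label is *halting* if its third entry contains the halting state. If some cell has such a label, we cut $J$ after the first such cell and direct its $\mathsf{next}$ pointer to itself. This happens exactly when $T$ halts. In either case $J$ is a model of $\Sigma_0$.

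**Forbidden patterns.** We use the following abbreviations, with fresh auxiliary variables at each occurrence:

- $N\prec N'$ means $\mathsf{col}(U,N)\wedge\mathsf{top}(U,N')$.
- $r[V]\prec r'[W]$ means $r(V,N)\wedge r'(W,N')\wedge N\prec N'$.
- $r[V]\mathbin{\#}r'[W]$ means $r[V]\prec r'[W]\ \vee\ r'[W]\prec r[V]$.
- $r[V]\approx r'[W]$ means $r(V,N)\wedge r'(W,N)$.
- $\mathrm{inner}(W)$ means $\mathsf{col}[W]\prec\mathsf{row}[W]$, and $\mathrm{last}(W)$ means $\mathsf{col}[W]\approx\mathsf{row}[W]$.
- $\mathrm{lab}_a(W)$ means $\mathsf{lab}(W,L)\wedge\mathsf{is}_a(L)$.
- $\mathrm{step}(V,W)$ means $\mathsf{next}(V,W)\wedge\bigvee_{a\text{ non-halting}}\mathrm{lab}_a(V)$.

The *patterns* are the conjunctions obtained by distributing the disjunctions in this list:

1. $\mathrm{step}(V,W)\wedge\mathrm{inner}(V)\wedge(\mathsf{row}[W]\mathbin{\#}\mathsf{row}[V]\ \vee\ \mathsf{row}[W]\approx\mathsf{top}[V])$.
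2. $\mathrm{step}(V,W)\wedge\mathrm{last}(V)\wedge\mathsf{row}[W]\prec\mathsf{top}[V]$.
3. $\mathrm{step}(V,W)\wedge\mathrm{inner}(V)\wedge(\mathsf{col}[W]\mathbin{\#}\mathsf{inc}[V]\ \vee\ \mathsf{col}[W]\approx\mathsf{top}[V])$.
4. $\mathrm{step}(V,W)\wedge\mathrm{last}(V)\wedge\mathsf{col}(W,N)\wedge N'\prec N$.
5. $\mathsf{top}[W]\prec\mathsf{row}[W]\ \vee\ \mathsf{top}[W]\approx\mathsf{row}[W]$.
6. $\mathsf{up}(W,V)\wedge\mathsf{col}[V]\mathbin{\#}\mathsf{col}[W]$.
7. $\mathrm{inner}(W)\wedge\big(\mathsf{up}(W,W)\ \vee\ (\mathsf{up}(W,V)\wedge\mathsf{top}[V]\prec\mathsf{row}[W])\big)$.
8. $\mathrm{inner}(W)\wedge\mathsf{up}(W,V)\wedge(\mathsf{inc}[W]\mathbin{\#}\mathsf{inc}[V]\ \vee\ \mathsf{inc}[W]\approx\mathsf{top}[W])$.
9. $\mathrm{last}(W)\wedge\mathsf{inc}[W]\prec\mathsf{top}[W]$.
10. $\mathrm{step}(V,W)\wedge\mathrm{lab}_a(V)\wedge\mathrm{lab}_b(W)\wedge\alpha\wedge\beta$, for every choice in which $b$ violates the label law. Here $\alpha$ is $\mathrm{inner}(V)$ or $\mathrm{last}(V)$, and $\beta$ is $\mathrm{last}(W)$ or $\mathrm{inner}(W)\wedge\mathsf{up}(W,V')\wedge\mathrm{lab}_{a'}(V')$.
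11. $r(W,X)\wedge r'(V,X)$, for pointers $r,r'$ with targets of different sorts; $r(W,X)\wedge\mathsf{is}_a(X)$, for pointers $r\ne\mathsf{lab}$; and $r(W,X)\wedge\mathsf{aux}(X)$, for all pointers $r$, where $\mathsf{aux}$ is a new predicate.

Every pattern is connected. Each of its cycles comes from one comparison, possibly together with one $\mathsf{next}$ or $\mathsf{up}$ edge, and has length at most five.

In $J$, the relation $h_i\prec h_j$ implies $i<j$, and $\mathrm{step}$ holds only between consecutive cells. The table of pointers then excludes patterns 1–9. The label law excludes 10, and the sorts exclude 11. So no pattern matches in $J$.

**A single query.** List all pairs $(\varphi_i,X_i)$ of a pattern and one of its variables, renamed apart. With new predicates $\mathsf{link}_i$, let $Q$ be the existential closure of

$$\bigwedge_i\ \mathsf{link}_i(Z,L_i)\wedge\mathsf{lab}(V_i,L_i)\wedge\mathsf{next}(V_i,X_i)\wedge\varphi_i .$$

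This introduces no further cycles. Take new constants $\top$ and $z_i$, and let $E$ consist of:

- all atoms $r(\top)$ and $r(\top,\top)$, for $r$ not a link predicate;
- the atoms $\mathsf{aux}(z_i)$;
- the atoms $\mathsf{link}_i(z_i,a)$, for all labels $a$;
- the atoms $\mathsf{link}_j(z_i,\top)$, for $j\ne i$.

The instance $J\cup E$ is a model of $\Sigma_0$. A match of $Q$ in it would send $Z$ to some $z_i$, hence $X_i$ to a cell, and hence the connected pattern $\varphi_i$ into $J$. So all subsets of $J\cup E$ are safe.

Conversely, suppose that an instance containing $E$ has a match of a pattern that involves a cell with a labeled $\mathsf{next}$-predecessor. Then $Q$ holds: send $Z$ to the appropriate $z_i$, and the other conjuncts to $\top$.

Let $D$ consist of $E$, the atoms $\mathsf{is}_a(a)$, and the seven pointer atoms leaving $w_{0,0}$, with their terms read as constants.

**The run is forced.** We show by induction that every run builds $J$ cell by cell, in the order in which the pointers are listed before the theorem. As long as it does so, exactly one trigger is active. The intended witness is safe, so it suffices to show that every other old term completes a pattern involving the current cell. Patterns 11 dispose of $\top$, the $z_i$, and all terms of a wrong sort.

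Let $W=w_{x,y}$ be the current cell, so $y\ge1$. When it is reached, the existing numerals are $h_0,\dots,h_y$, and also $h_{y+1}$ if $x>0$. For $i<j\le y$, the cell $w_{i,j-1}$ witnesses $h_i\prec h_j$. In particular, the formulas $\mathrm{inner}$ and $\mathrm{last}$ correctly classify every cell whose $\mathsf{row}$ and $\mathsf{col}$ are set.

- For $\mathsf{row}$, pattern 1 (if $x>0$) or 2 (if $x=0$) leaves only $h_y$.
- For $\mathsf{col}$, pattern 3 (if $x>0$) or 4 (if $x=0$) leaves only $h_x$.
- For $\mathsf{top}$, pattern 5 excludes $h_0,\dots,h_y$. So $h_{y+1}$ is invented if $x=0$ and re-used otherwise. If $x=y$, we now have $h_i\prec h_{y+1}$ for all $i\le y$.
- For $\mathsf{up}$, pattern 6 leaves only cells of column $x$. If $x=y$, the only such cell is $W$. If $x<y$, pattern 7 leaves only $w_{x,y-1}$.
- For $\mathsf{inc}$, pattern 8 (if $x<y$) or 9 (if $x=y$) leaves only $h_{x+1}$.
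- For $\mathsf{lab}$, pattern 10 leaves only the intended label.
- For $\mathsf{next}$, suppose that this label is non-halting. If $x<y$, pattern 1 excludes the cells of earlier rows, and pattern 3 excludes the existing cells of row $y$. If $x=y$, pattern 2 excludes all existing cells. So the following cell is invented.

If $T$ does not halt, an active trigger therefore always remains. If $T$ halts, the run eventually has to choose $\mathsf{next}$ for a cell with a halting label. That cell is itself a safe witness, so some old cell is re-used. All old cells have all their pointers, and the run is complete. □

The divergent runs above re-use some terms very often. Forbidding this is enough to ensure termination.

**Definition 4 (*Capped runs*).** A term is *available* if it has been the witness of at most $d$ earlier steps. A *capped run* is defined as in Definition 1, except that only available terms are considered in case 1.

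**Theorem 4 (*Capped re-use*).** *For every set $\Sigma$ of edge rules and every BCQ $Q$, each capped run from a safe database $D$ invents $O(\|D\|+1)$ nulls. In particular, every maximal capped run ends in a finite countermodel.*

*Proof.* Consider a finite capped run. The construction of $M$ and $H$, and statement (∗), apply unchanged. Let $\ell\ge2$ bound the number of variables in $Q$ and in each body. Let $\tau$ bound the number of $\emptyset$-profiles, and put $b=(2d+2)^\ell$.

The run has at most $d(n+c)$ existential steps, so at most $d(n+c)/(d+1)$ terms become unavailable. Hence at least $(n-dc)/(d+1)$ nulls remain available throughout.

Every term meets at most $2d+1$ arcs, so at most $b$ terms can be reached from it along at most $\ell$ arcs, in either direction. Thus at most $cb$ nulls lie within distance $\ell$ of a constant. Every other null has at most $b$ terms within distance $\ell$.

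Suppose that $(n-dc)/(d+1)>b(c+\tau)$. Then more than $b$ nulls $v_t$ remain available, are farther than $\ell$ from all constants, and give the same $\emptyset$-profile of $(u_t,v_t)$. Two of them, $v_i$ and $v_j$ with $i<j$, are at distance greater than $\ell$. Since $u_j$ is adjacent to $v_j$, its distance from $v_i$ is at least $\ell$. By (∗), $v_i$ was safe and available when $v_j$ was invented, a contradiction. Therefore $n\le dc+(d+1)\,b\,(c+\tau)$. □

The existence of a finite countermodel thus does not imply that re-using nulls whenever possible will find one, even for unary inclusion dependencies. For edge rules without long holes, this strategy is guaranteed to succeed exactly for the queries whose core has no long hole. Capped re-use succeeds for all edge rules and all queries. Example 2 shows that Theorem 1 fails once an existential rule may share two variables with its body. We leave open whether a comparable cap ensures termination for guarded TGDs of arbitrary arity.

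## References

[Asuncion and Zhang, 2018a] V. Asuncion and Y. Zhang. A new decidable class of tuple generating dependencies: The triangularly-guarded class. arXiv preprint, April 2018.

[Asuncion and Zhang, 2018b] V. Asuncion and Y. Zhang. A new finitely controllable class of tuple generating dependencies: The triangularly-guarded class. arXiv:1805.09157, 2018.

[Baget et al., 2011] J.-F. Baget, M. Leclère, M.-L. Mugnier, and E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence*, 175(9–10), 2011.

[Bárány et al., 2014] V. Bárány, G. Gottlob, and M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science*, 10(2), 2014.

[Beeri and Vardi, 1981] C. Beeri and M. Y. Vardi. The implication problem for data dependencies. In *ICALP*, 1981.

[Boolos, 1984] G. Boolos. Trees and finite satisfiability: Proof of a conjecture of Burgess. *Notre Dame Journal of Formal Logic*, 25(3), 1984.

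[Bry and Torge, 1998] F. Bry and S. Torge. A deduction method complete for refutation and finite satisfiability. In *JELIA*, 1998.

[Calautti et al., 2015] M. Calautti, G. Gottlob, and A. Pieris. Chase termination for guarded existential rules. In *PODS*, 2015.

[Deutsch et al., 2008] A. Deutsch, A. Nash, and J. Remmel. The chase revisited. In *PODS*, 2008.

[Erdős and Rado, 1960] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[Gogacz and Marcinkowski, 2013] T. Gogacz and J. Marcinkowski. On the BDD/FC conjecture. In *PODS*, 2013.

[Gogacz and Marcinkowski, 2017] T. Gogacz and J. Marcinkowski. Converging to the chase – a tool for finite controllability. *Journal of Computer and System Sciences*, 83(1), 2017.

[Gogacz et al., 2018] T. Gogacz, Y. Ibáñez-García, and F. Murlak. Finite query answering in expressive description logics with transitive roles. In *KR*, 2018.

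[Grohe, 2007] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[Leclère et al., 2019] M. Leclère, M.-L. Mugnier, M. Thomazo, and F. Ulliana. A single approach to decide chase termination on linear existential rules. In *ICDT*, 2019.

[Motik and Horrocks, 2008] B. Motik and I. Horrocks. Individual reuse in description logic reasoning. In *IJCAR*, 2008.

[Ostropolski-Nalewaja and Thomazo, 2026] P. Ostropolski-Nalewaja and M. Thomazo. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461, 2026.

[Rosati, 2011] R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *Journal of Computer and System Sciences*, 77(3), 2011.

[Schmidt and Tishkovsky, 2014] R. A. Schmidt and D. Tishkovsky. Using tableau to decide description logics with full role negation and identity. *ACM Transactions on Computational Logic*, 15(1), 2014.
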